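# Ranking Heavy-Tailed Features by Sparse Distance Correlation: Sharp Recovery Rates Under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The sparse distance correlation (SpaDC) procedure ranks features along the solution path of a conic program. Under a cone condition, Wang, Du, Zhang, and Shi showed that this path misses the set of relevant features with probability $O(n^{1-q/2})$, provided that the dimension is fixed and all variables have $q\in\{4,8,\dots\}$ moments. This article finds the optimal rates when the law of the response and the relevant features is fixed. Under the same cone condition, the failure probability is $o(n^{1-q})$ for every real $q\ge1$, even with exponentially many irrelevant features that satisfy no moment condition. If the relevant features are pairwise independent, the whole joint law is fixed, and all variables have $q$ moments, the rate improves to $o(n^{1-2q})$ for $q\ge1$ and to $o(n^{2-3q})$ for $2/3\le q<1$. Counterexamples show that none of the three rates can be improved, and that recovery can fail with probability tending to one when $q<2/3$.

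**KEYWORDS:** Distance correlation; Feature ranking; Heavy tails; Support recovery

## 1. Introduction

Sensor records often contain a few extreme readings, and many of the recorded features have no bearing on product quality. The SpaDC procedure of Wang, Du, Zhang, and Shi (2022), abbreviated WDZS below, ranks such features by rewarding dependence on the quality variable and discounting redundancy. Its inputs are sample distance covariances, which one extreme reading can distort. It is therefore useful to know how often the ranking goes wrong.

The main guarantee is Proposition 3 of WDZS. Call a feature *relevant* if it is not independent of the response. Suppose that the number $p$ of features is fixed, that all variables have moments of order $q=2v$ for an even $v\ge2$, and that a cone condition holds. Then, with probability $1-O(n^{1-q/2})$, some point of the path selects exactly the relevant features. WDZS single out independent relevant features as a case in which the cone condition is automatic.

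We strengthen this guarantee without changing the procedure. Throughout, the law of the response and the relevant features is fixed.

1. Under the cone condition, the failure probability is $o(n^{1-q})$ for every real $q\ge1$. Only the response and the relevant features need $q$ moments, and $p$ may be as large as $e^{\kappa n}$ for some $\kappa>0$.
2. Suppose that the relevant features are pairwise independent. For a fixed joint law with $q$ moments, the failure probability is $o(n^{1-2q})$ if $q\ge1$ and $o(n^{2-3q})$ if $2/3\le q<1$. For $2/3<q<1$, consistency persists with $O(n^{3-2/q})$ arbitrary irrelevant features.
3. The three rates, the moment threshold $2/3$, and the dimension threshold $n^{3-2/q}$ are optimal under these assumptions.

With four moments, for example, the bound $O(n^{-1})$ of WDZS becomes $o(n^{-3})$ in general and $o(n^{-7})$ for independent relevant features.

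Section 2 discusses earlier work, and Section 3 describes the procedure. Section 4 states and interprets the results, and Section 5 concludes. All proofs appear in the supplementary materials that follow.

## 2. Literature Review

Distance correlation is due to Székely, Rizzo, and Bakirov (2007), who proved its consistency under first moments. Lyons (2013) developed the Hilbert space embedding used here, and Janson (2019) studied minimal moment conditions for its definition and consistency. For fixed $p$ and $q=1$, the probabilistic part of our Proposition 2 follows from these consistency results. Leyder, Raymaekers, and Rousseeuw (2024) showed that distance correlation has breakdown value zero. Our counterexamples exploit this sensitivity to single observations.

For marginal screening, Li, Zhong, and Zhu (2012) allowed a growing dimension under exponential moment conditions on the response and all features. Yousuf and Feng (2018) treated heavy-tailed time series with partial distance correlation. Ma, Ke, and Ren (2022) handled heavy tails by truncating the pairwise distances. These methods threshold or sort individual scores, whereas SpaDC weights the features jointly.

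In view of Sejdinovic et al. (2013), SpaDC is a close relative of the HSIC Lasso of Yamada et al. (2014). Selection theory for that family was developed by Poignard and Yamada (2020) and Naylor et al. (2025). The latter work uses bounded kernels or projection correlation. It also notes that, under a Lasso penalty, a selected feature has marginal score at least the penalty level. We combine this observation with a primal–dual witness argument in the style of Wainwright (2009).

Our probabilistic tools come from Baum and Katz (1965), Hoffmann-Jørgensen (1974), and de Acosta (1981). They give the rate $n^{1-q}$ at which the inputs of SpaDC stay near their population values. The faster rates need a further argument, because they cover samples in which those inputs are badly distorted. We know of no earlier sharp failure rate for SpaDC, and of no earlier guarantee for it with infinite means.

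## 3. The SpaDC Ranking Procedure

We observe $n$ independent copies, called rows, of $(X_1,\dots,X_p,Y)$. The relevant features are indexed by $S=\{1,\dots,m\}$, where $m\ge1$, and the law of $(X_S,Y)$ does not depend on $n$. Each $X_k$ with $k>m$ is independent of $Y$. These *irrelevant* features may depend on each other and on $X_S$. Unless stated otherwise, their number and laws may change with $n$. Constant feature columns are deleted.

### 3.1. Distance Correlation

Define $\phi:\mathbb R\to L^2(\mathbb R)$ by $\phi(x)(t)=1\{x>t\}-1\{0>t\}$. Then $\phi(0)=0$ and
$$\|\phi(x)-\phi(x')\|^2=|x-x'|,\qquad 0\le\langle\phi(x),\phi(x')\rangle\le\min(|x|,|x'|).\tag{1}$$
For a variable $U$ with observations $U_1,\dots,U_n$, let $\bar\phi_U$ be the average of the $\phi(U_l)$, and let $\mathbf b_t=(1\{U_l>t\})_{l\le n}$. With $H=I-n^{-1}\mathbf 1\mathbf 1^\top$, put
$$K_U=\frac1n\int H\mathbf b_t\mathbf b_t^\top H\,dt,\qquad \Gamma_n(U,V)=\frac1n\sum_l(\phi(U_l)-\bar\phi_U)\otimes(\phi(V_l)-\bar\phi_V).\tag{2}$$
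The matrix $nK_U$ is the Gram matrix of the vectors $\phi(U_l)-\bar\phi_U$, and $-2nK_U$ is the doubly centered distance matrix. The value of $\Gamma_n(U,V)$ at $(t,t')$ is the sample covariance of $1\{U>t\}$ and $1\{V>t'\}$.

Matrices carry the Frobenius inner product and norm. The squared sample distance covariance is then $4G_n(U,V)$, where
$$G_n(U,V)=\langle K_U,K_V\rangle=\|\Gamma_n(U,V)\|^2 .$$
Write $s_U=\|K_U\|$ and $\hat K_U=K_U/s_U$, and abbreviate the subscript $X_j$ to $j$. Note that $s_U\le\operatorname{tr}K_U\le n^{-1}\sum_l|U_l|$.

Under first moments, the population versions are $\Gamma(U,V)=\mathrm E[\phi(U)\otimes\phi(V)]-\mathrm E\phi(U)\otimes\mathrm E\phi(V)$ and $G=\|\Gamma\|^2$.

### 3.2. The Optimization Problem

SpaDC scales each feature to unit sample distance variance. Up to an immaterial factor of 2 in $\mathbf d_n$, its inputs are
$$F_{n,jk}=\langle\hat K_j,\hat K_k\rangle\in[0,1],\qquad d_{n,j}=\langle\hat K_j,K_Y\rangle\ge0 .$$
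For each $c>0$ it solves
$$\max_{\beta\ge0}\ \mathbf d_n^\top\beta\quad\text{subject to}\quad\beta^\top\mathbf F_n\beta\le1,\quad\mathbf 1^\top\beta\le c.\tag{3}$$
Features are ranked by when they first enter the support as $c$ grows.

For nonempty $J\subseteq S$, let $A_n(J)$ be the event that both of the following hold for some $c$:

- Problem (3) has a unique solution, and its support is $J$.
- No solution at any $c'\le c$ gives positive weight to an irrelevant feature.

Let $B_n$ be the event that no solution at any $c$ has support $S$. Thus $A_n(S)$ implies the recovery event of WDZS, and $B_n$ excludes it.

Call $J$ *stable* for a pair $(\mathbf F,\mathbf d)$ at level $\lambda>0$ if $[\mathbf F_{JJ},\mathbf 1]$ has rank $|J|$ and some vector $\gamma$ with positive entries satisfies
$$\mathbf d_J=\mathbf F_{JJ}\gamma+\lambda\mathbf 1,\qquad d_k<\mathbf F_{kJ}\gamma+\lambda\quad(k\in S\setminus J).$$
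Put $D_n=\max_{k>m}d_{n,k}$, with an empty maximum equal to 0. Let $\mathcal M_j$ be the set of matrices $M=\sum_{k\in S\setminus\{j\}}\gamma_k\hat K_k$ with all $\gamma_k\ge0$ and $\|M\|\le s_Y$. Since $\mathbf F_n$ has nonnegative entries and unit diagonal, these coefficients satisfy $\gamma_k\le s_Y$.

**Proposition 1.** Suppose that no relevant column is constant.

(i) If a solution of (3) has support $S$, then $\mathbf d_{n,S}=\mathbf F_{n,SS}\gamma+\lambda\mathbf 1$ for some $\lambda\ge0$ and $0\le\gamma\le\mathbf d_{n,S}$.

(ii) If $J$ is stable for $(\mathbf F_n,\mathbf d_n)$ at a level $\lambda>D_n$, then $A_n(J)$ occurs.

(iii) The event $A_n(S)$ occurs if, for some $\lambda>D_n$,
$$G_n(X_j,Y)>\langle K_j,M\rangle+\lambda s_j\qquad\text{for all }j\in S,\ M\in\mathcal M_j.\tag{4}$$

These deterministic statements are proved in Supplementary material A.

## 4. Theoretical Properties and Discussions

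### 4.1. Theoretical Properties

When $X_S$ and $Y$ have finite means, let $(\mathbf F,\mathbf d)$ be the population version of $(\mathbf F_{n,SS},\mathbf d_{n,S})$. Let $\mathcal C$ be the closed cone spanned by $\mathbf 1$ and the columns of $\mathbf F$. The cone condition of WDZS is $\mathbf d\in\operatorname{int}\mathcal C$. It is equivalent to stability of $S$ at some level, because the relative interior of a finitely generated cone consists of the strictly positive combinations of its generators.

**Proposition 2.** Let $q\ge1$, and assume $\mathrm E|Y|^q<\infty$ and $\mathrm E|X_j|^q<\infty$ for $j\in S$.

(i) Suppose that $J$ is stable for $(\mathbf F,\mathbf d)$. There is $\kappa>0$, depending only on $J$ and the law of $(X_S,Y)$, such that
$$\mathrm P(A_n(J))=1-o(n^{1-q})$$
uniformly over all choices of irrelevant features with $p\le e^{\kappa n}$. In particular, this holds for $J=S$ under the cone condition.

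(ii) If $\mathbf d\notin\mathcal C$, then $\mathrm P(B_n)=1-o(n^{1-q})$.

Supplementary material C contains the proof. Statement (ii) shows that the cone condition is necessary, apart from the boundary of $\mathcal C$. A qualitative necessity statement appears in the first part of Proposition 4 of WDZS.

For $J\ne S$, Statement (i) gives a rate for the diversity rule. In the notation of Proposition 4 of WDZS, add to their hypotheses that $\gamma_1>0$, $\mu>0$, and $\mathbf F_{11}$ is nonsingular. Their enlarged set is then stable at level $\mu$, with $\gamma=(\gamma_1,d_*-\mu)$, because $\mathbf f_2\le\mathbf 1$.

We next turn to independent relevant features. Define
$$r_n=\begin{cases}n^{1-2q},&q\ge1,\\ n^{2-3q},&2/3\le q<1.\end{cases}$$

**Proposition 3.** Let $X_1,\dots,X_m$ be pairwise independent, and assume $\mathrm E|Y|^q<\infty$ and $\mathrm E|X_j|^q<\infty$ for $j\in S$.

(i) Let $q\ge2/3$. If $p$ and the joint law are fixed, and the irrelevant features also have finite $q$th moments, then $\mathrm P(A_n(S))=1-o(r_n)$.

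(ii) Let $2/3<q<1$. If $p=O(n^{3-2/q})$, then $\mathrm P(A_n(S))\to1$, with no moment condition on the irrelevant features.

The two parts are proved in Supplementary materials D and E. The last proposition supplies matching lower bounds.

**Proposition 4.** Let $\varepsilon_n>0$ be any sequence tending to zero.

(i) Let $q\ge1$ and $m\ge2$. Take any fixed law satisfying the cone condition and the moment conditions of Proposition 2. There are arbitrarily small $L^q$ perturbations of $X_S$ that preserve these conditions and give $\mathrm P(B_n)\ge\varepsilon_nn^{1-q}$ for infinitely many $n$.

(ii) For each $q\ge2/3$, some law satisfying the assumptions of Proposition 3(i) has $\mathrm P(B_n)\ge\varepsilon_nr_n$ for infinitely many $n$.

(iii) Let $2/3\le q<1$ and $p/n^{3-2/q}\to\infty$. There are a fixed pair $(X_1,Y)$ with finite $q$th moments and $p-1$ binary irrelevant features such that $\limsup_n\mathrm P(B_n)\ge e^{-2}$.

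(iv) For each $0<q<2/3$, some fixed law with $m=1$, $p=3$, and finite $q$th moments has $\mathrm P(B_n)\to1$.

The constructions are in Supplementary material F.

### 4.2. An Illustration of the Three Rates

This subsection is heuristic and is not used in the proofs. An observation of size $z$ adds to $K_U$ a rank-one matrix of norm about $z/n$. Under $q$ moments, a sample contains such an observation with probability at most of order $nz^{-q}$. Each rate corresponds to the most likely way of spoiling the ranking.

| Relevant features | Spoiling configuration | Probability |
|---|---|---|
| General, $q\ge1$ | One row with several features of size $n$ | $n^{1-q}$ |
| Independent, $q\ge1$ | One value of size $n^2$ | $n^{1-2q}$ |
| Independent, $2/3\le q<1$ | Two values of size $n^{3/2}$ in different rows | $n^{2-3q}$ |

In the first case, a shared outlier makes the features look redundant. In the second, a single value erases the gap between a relevant score of order 1 and an irrelevant score of order $1/n$. In the third, an outlier in $X_j$ lowers its score to order $n^{-1/2}$, while an outlier in $Y$ raises the irrelevant scores to the same order.

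One might expect failure already when $X_j$ and $Y$ have size $n^{3/2}$ in the *same* row, which is much more likely. However, that row also increases $G_n(X_j,Y)$. The proof of Proposition 3(i) shows that this gain offsets the damage.

### 4.3. Discussion

*Dimension.* The order $\log p=O(n)$ in Proposition 2 cannot be enlarged. Let $Y$ be a fair Bernoulli variable, let $X_1$ be $Y$ plus Gaussian noise, and add $3^n$ independent fair Bernoulli features. With probability tending to one, some irrelevant column equals the response column. Its score is $s_Y>d_{n,1}$, so $B_n$ occurs.

*Scope.* As in WDZS, the results concern the solution path and do not provide a rule for choosing $c$. Relevance is marginal, so pure interaction effects are not covered. The rates are optimal over laws with $q$ moments, and a particular law may do better.

## 5. Conclusions

For a fixed law of the response and the relevant features, we have determined how the failure probability of SpaDC depends on the number of finite moments. Under the cone condition, the optimal rate is $o(n^{1-q})$ for $q\ge1$. In fixed dimension, pairwise independence of the relevant features improves it to $o(n^{1-2q})$ and extends consistency down to $q=2/3$. The boundary of the cone and a growing number of relevant features are not treated here.

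## Supplementary Materials

### A. Proof of Proposition 1

We drop the subscript $n$ from $\mathbf F_n$ and $\mathbf d_n$.

(i) Problem (3) satisfies Slater's condition. Every solution $\beta$ therefore has multipliers $\nu,\lambda\ge0$ with
$$\mathbf d\le\nu\mathbf F\beta+\lambda\mathbf 1,\quad\text{with equality on the support of }\beta.\tag{5}$$
Take $\gamma=\nu\beta_S$. Then $\gamma\le\mathbf d_S$, because $\mathbf F$ has nonnegative entries and unit diagonal.

(ii) Extend the vector $\gamma$ from the definition of stability by zeros. Then $\mathbf d\le\mathbf F\gamma+\lambda\mathbf 1$, with equality exactly on $J$. Let $\rho=(\gamma^\top\mathbf F\gamma)^{1/2}$ and $c=\mathbf 1^\top\gamma/\rho$. Every $\beta$ feasible at a level $c'$ satisfies
$$\mathbf d^\top\beta\le\gamma^\top\mathbf F\beta+\lambda\mathbf 1^\top\beta\le\rho+\lambda c'.\tag{6}$$
For $c'=c$, the vector $\gamma/\rho$ attains equality. Any vector attaining equality is supported in $J$ and satisfies $\mathbf F\beta=\mathbf F\gamma/\rho$ and $\mathbf 1^\top\beta=c$. The rank condition gives $\beta=\gamma/\rho$.

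Let $v(\cdot)$ be the optimal value of (3), and let $\lambda'$ be the multiplier of the linear constraint at some $c'<c$. Duality gives $v(c)\le v(c')+\lambda'(c-c')$, while (6) gives $v(c')\le v(c)-\lambda(c-c')$. Hence $\lambda'\ge\lambda>D_n$. By (5), every feature selected at $c'$ has score at least $\lambda'$, so it is relevant.

(iii) Minimize $\frac12\gamma^\top\mathbf F_{SS}\gamma-(\mathbf d_S-\lambda\mathbf 1)^\top\gamma$ over $\gamma\ge0$. A minimizer exists because $\gamma^\top\mathbf F_{SS}\gamma\ge\|\gamma\|^2$ on this set. It satisfies $\mathbf d_S\le\mathbf F_{SS}\gamma+\lambda\mathbf 1$, with equality on its support. Thus $M=\sum_k\gamma_k\hat K_k$ obeys $\|M\|^2\le\langle M,K_Y\rangle$, and so $\|M\|\le s_Y$.

If $\gamma_j=0$, then $M\in\mathcal M_j$, and the $j$th inequality multiplied by $s_j$ contradicts (4). Hence every minimizer is strictly positive, and $\mathbf d_S=\mathbf F_{SS}\gamma+\lambda\mathbf 1$.

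Suppose that some $w\ne0$ has $\mathbf F_{SS}w=0$ and $\mathbf 1^\top w=0$. The objective is constant along $w$, so we can move to a minimizer with a zero coordinate, which is impossible. Therefore $S$ is stable at level $\lambda$, and (ii) applies. ∎

### B. Auxiliary Results

We use two standard facts about independent vectors $\xi_l$ in a separable Hilbert space, with partial sums $\Sigma_k$.

First, if the vectors are centered and $r>1$, the Marcinkiewicz–Zygmund and Doob inequalities give
$$\mathrm E\max_{k\le n}\|\Sigma_k\|^r\le C_r\,\mathrm E\Big(\sum_{l\le n}\|\xi_l\|^2\Big)^{r/2}.\tag{7}$$

Second, suppose that they are identically distributed with $\mathrm E\|\xi_1\|^r<\infty$ for some $0<r<2$, and centered if $r\ge1$. Then $n^{-1/r}\Sigma_n\to0$ almost surely. For $r\ge1$ see de Acosta (1981). For $r<1$, apply the scalar law to the norms.

The first lemma is a standard estimate of Baum–Katz type.

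**Lemma 1.** Let the $\xi_l$ be iid with $\mathrm E\|\xi_1\|^r<\infty$, where $\alpha>1/2$ and $\alpha r\ge1$. Assume that they are centered if $\alpha\le1$. Then, for every $\epsilon>0$,
$$\rho_n(\epsilon):=\mathrm P\Big(\max_{k\le n}\|\Sigma_k\|>\epsilon n^\alpha\Big)=o(n^{1-\alpha r}).$$

*Proof.* If $\alpha r=1$, use the strong law just stated. Otherwise choose $r'\in(1/\alpha,\min(r,2)]$, with $r'\le1$ if $\alpha>1$. Subadditivity or (7) gives $\rho_n(\epsilon)=O(n^{1-\alpha r'})$.

Restart the walk each time it has moved by more than $\epsilon n^\alpha$. If no step exceeds $\epsilon n^\alpha$, each completed stage moves it by at most $2\epsilon n^\alpha$. The strong Markov property gives
$$\rho_n(2N\epsilon)\le n\mathrm P(\|\xi_1\|>\epsilon n^\alpha)+\rho_n(\epsilon)^N .$$
For a large fixed $N$ that does not depend on $\epsilon$, both terms are $o(n^{1-\alpha r})$. ∎

**Lemma 2.** Let $(U,V)$ have a fixed law under which $U$ and $V$ are dependent. There are a bounded square $\mathcal Q$ and $c_0>0$ such that $\mathrm P(\|\Gamma_n(U,V)\|_{L^2(\mathcal Q)}<c_0)=o(n^{-a})$ for every $a$. This includes the case of a nonconstant $U=V$.

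*Proof.* The function $\operatorname{cov}(1\{U>t\},1\{V>t'\})$ is right-continuous and not identically zero. It therefore has positive $L^2$ norm on some bounded square. On that square, $\Gamma_n$ is a continuous function of three averages of bounded vectors. Apply Lemma 1 with $\alpha=1$ and $r$ arbitrarily large. ∎

*Removing one row.* Fix a row $i$, and let $\phi_U^\circ$ be the average of $\phi(U_l)$ over $l\ne i$. Define
$$\Gamma^\circ(U,V)=\frac1n\sum_{l\ne i}(\phi(U_l)-\phi^\circ_U)\otimes(\phi(V_l)-\phi^\circ_V),$$
$$h_U=\frac{\sqrt{n-1}}n(\phi(U_i)-\phi^\circ_U),\qquad t_U=\|h_U\|^2 .$$
The covariance update formula reads $\Gamma_n=\Gamma^\circ+h_U\otimes h_V$. Hence
$$G_n(U,V)=\|\Gamma^\circ(U,V)\|^2+2\langle\Gamma^\circ(U,V),h_U\otimes h_V\rangle+t_Ut_V.\tag{8}$$
Pointwise, $|h_U\otimes h_V|\le1/n$. If $\Pi$ is the orthogonal projector onto $He_i$, where $e_i$ is the $i$th unit vector, then $t_U=\langle\Pi,K_U\rangle\le s_U$.

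### C. Proof of Proposition 2

We have $\|\phi(U)\otimes\phi(V)\|=|UV|^{1/2}\le(|U|+|V|)/2$. Apply Lemma 1, with $\alpha=1$ and $r=q$, to the centered averages that define $\Gamma_n$ for $U,V\in\{X_1,\dots,X_m,Y\}$. It follows that $(\mathbf F_{n,SS},\mathbf d_{n,S})$ lies in any given neighborhood of $(\mathbf F,\mathbf d)$ with probability $1-o(n^{1-q})$.

The pairs that admit the representation in Proposition 1(i) form a closed set, since $\gamma$ and $\lambda$ are bounded by the largest score. This proves (ii).

For (i), let $J$ be stable at level $\lambda$. The matrix $[\mathbf F_{JJ},\mathbf 1]$ has a right inverse that varies continuously under small perturbations. Hence $J$ is stable at a level greater than $\lambda/2$ for all pairs near $(\mathbf F,\mathbf d)$. By Proposition 1(ii), it remains to show that $\mathrm P(D_n>\lambda/2)=o(n^{1-q})$.

Choose $b>0$ with $\mathrm E(|Y|-b)_+\le\lambda/8$. Since $\hat K_k\mathbf 1=0$,
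$$d_{n,k}=\frac1n\int u_t^\top\hat K_ku_t\,dt,\qquad u_t=(1\{Y_l>t\}-a_t)_{l\le n},$$
for any constants $a_t$. Take $a_t=\mathrm P(Y>t)$ for $|t|\le b$, and $a_t=1\{0>t\}$ otherwise.

The eigenvalues of $\hat K_k$ lie in $[0,1]$. For all $k$ simultaneously, the region $|t|>b$ therefore contributes at most $n^{-1}\sum_l(|Y_l|-b)_+$. By Lemma 1, this exceeds $\lambda/4$ with probability $o(n^{1-q})$.

Let $I_k$ be the contribution of $|t|\le b$, where $k>m$. Condition on column $k$, which is independent of the response column. We linearize with a standard Gaussian vector $g$, as in Hsu, Kakade, and Zhang (2012). Hoeffding's lemma gives
$$\mathrm Ee^{u_t^\top\hat K_ku_t}=\mathrm Ee^{\sqrt2\,g^\top\hat K_k^{1/2}u_t}\le\mathrm Ee^{g^\top\hat K_kg/4}=\det(I-\hat K_k/2)^{-1/2}\le e^{\operatorname{tr}\hat K_k/2}\le e^{\sqrt n/2}.$$
Jensen's inequality in $t$ gives $\mathrm Ee^{nI_k/(2b)}\le e^{\sqrt n/2}$. Therefore
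$$\mathrm P\Big(\max_{k>m}I_k>\lambda/4\Big)\le p\exp\Big(\frac{\sqrt n}2-\frac{n\lambda}{8b}\Big).$$
Taking $\kappa=\lambda/(16b)$ completes the proof. ∎

### D. Proof of Proposition 3(i)

Discard any almost surely constant features. Let $\mathcal P$ consist of the pairs $(X_j,X_k)$ with distinct $j,k\in S$ and the pairs $(X_k,Y)$ with $k>m$. The two members of each pair are independent. Put
$$\zeta=\sum_U(1+|U|)+\sum_{(U,V)\in\mathcal P}(1+|U|)(1+|V|),$$
where the first sum runs over all $p+1$ variables.

Write $\psi(U)=\phi(U)-\mathrm E\phi(U)$. Let $\xi$ be the direct sum of all the $\psi(U)$ and of all $\psi(U)\otimes\psi(V)$ with $(U,V)\in\mathcal P$. By independence, $\mathrm E\zeta^q<\infty$ and $\mathrm E\xi=0$. Also $\|\xi\|^2\le C\zeta$. For a set $I$ of rows, define
$$L(I)=\sum_{l\in I}\zeta_l+\Big\|\sum_{l\in I}\xi_l\Big\|^2,\qquad L_i=L(\{1,\dots,n\}\setminus\{i\}).$$
Fix $\delta\in(0,1)$, to be chosen in Step 3. The constants $C$ and $c_0$ depend only on the law, and not on $\delta$ or $n$.

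**Step 1: At most one row is exceptional.** We claim that, with probability $1-o(r_n)$, some row $i$ satisfies
$$L_i\le\delta n^{3/2},\qquad\zeta_iL_i\le\delta n^3.\tag{9}$$

Let $\tau$ be the first $k$ with $L(\{1,\dots,k\})>\delta n^{3/2}/4$. Apply Lemma 1 to $\zeta$ with $(\alpha,r)=(3/2,q)$ and to $\xi$ with $(\alpha,r)=(3/4,2q)$. This gives $\mathrm P(\tau\le n)=o(n^{1-3q/2})$. The rows after $\tau$ are independent of the past, so
$$\mathrm P\big(\tau\le n,\ L(\{\tau+1,\dots,n\})>\delta n^{3/2}/4\big)\le\mathrm P(\tau\le n)^2=o(n^{2-3q})=o(r_n).$$
For disjoint sets, $L(I\cup I')\le2L(I)+2L(I')$. Outside the displayed event, the row $i=\min(\tau,n)$ therefore satisfies the first inequality in (9).

If a row satisfies the first inequality but not the second, then $\zeta_i>n^{3/2}$. For each fixed $i$, the variables $\zeta_i$ and $L_i$ are independent. By (7), $\mathrm EL_i^q\le C\,\mathrm E(\sum_l\zeta_l)^q\le Cn^{\max(1,q)}$. The probability that such a row exists is thus at most
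$$n(\delta n^3)^{-q}\,\mathrm EL_1^q\;\mathrm E[\zeta^q;\zeta>n^{3/2}]=o(r_n).$$
This proves the claim.

From now on fix a row $i$ satisfying (9), write $L=L_i\ge n-1$, and use the notation of (8). By Lemma 2 and the pointwise bound on $h_U\otimes h_V$, we may also assume that
$$s_U\ge c_0\ \text{ for all }U,\qquad\|\Gamma^\circ(X_j,Y)\|^2\ge c_0\ \text{ for }j\in S.$$
This excludes a further event of probability $o(r_n)$. The rest of the proof is deterministic.

**Step 2: The effect of the exceptional row.** We have $\|\phi_U^\circ-\mathrm E\phi(U)\|\le\sqrt L/(n-1)$. Hence $\|\phi^\circ_U\|\le C$ and $t_U\le C(1+|U_i|)/n$. Moreover, $\|\Gamma^\circ(U,U)\|\le n^{-1}\sum_{l\ne i}|U_l|\le L/n$. With (9), these bounds give
$$s_U\le t_U+L/n,\qquad s_UL/n^2\le C\delta.\tag{10}$$
For $(U,V)\in\mathcal P$ we have $t_Ut_V\le C\zeta_i/n^2$. Since $L\ge n-1$, it follows that
$$t_Ut_V(1+L/n)\le C\delta.\tag{11}$$

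We now prove the two key estimates:
$$G_n(U,V)\le t_Ut_V+CL/n^2\qquad\text{for }(U,V)\in\mathcal P,\tag{12}$$
$$G_n(X_j,Y)\ge t_jt_Y+c_0-C\delta\qquad\text{for }j\in S.\tag{13}$$

For $l\ne i$, put $f_l=\langle\phi(U_i)-\phi^\circ_U,\phi(U_l)\rangle$, and define $g_l$ in the same way from $V$. Let $\bar f$ and $\bar g$ be their averages. The inner product in (8) equals
$$\frac{n-1}{n^3}\Big(\sum_{l\ne i}f_lg_l-(n-1)\bar f\bar g\Big).\tag{14}$$
By (1), $f_l$ is a difference of two numbers in $[0,|U_l|]$. Also $\bar f=\langle\phi(U_i),\phi_U^\circ\rangle-\|\phi^\circ_U\|^2$. Therefore
$$|f_l|\le|U_l|,\qquad|\bar f|\le L/(n-1),\qquad\bar f\ge-C.$$
Using $\min(a,b)\le a^{2/3}b^{1/3}$ and $|U_l|\le L\le n^{3/2}$, we also obtain
$$-f_l\le\langle\phi^\circ_U,\phi(U_l)\rangle\le\mathrm E(|U|^{2/3})\,L^{1/3}+L/(n-1)\le CL^{1/3}.$$
The corresponding bounds hold for $g_l$ and $\bar g$.

Let $(U,V)\in\mathcal P$. Then $\sum f_lg_l\le\sum|U_lV_l|\le L$. If $\bar f\bar g<0$, its negative factor is at least $-C$, so $-(n-1)\bar f\bar g\le CL$. Thus (14) is at most $CL/n^2$. Furthermore, with all sums over $l\ne i$,
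$$n\Gamma^\circ(U,V)=\sum\psi(U_l)\otimes\psi(V_l)-\frac1{n-1}\sum\psi(U_l)\otimes\sum\psi(V_l).$$
This has norm at most $\sqrt L+L/(n-1)\le C\sqrt L$. Now (8) gives (12).

For an arbitrary pair, $f_lg_l\ge-CL^{1/3}(|U_l|+|V_l|)$ and $(n-1)\bar f\bar g\le L^2/(n-1)\le CL^{4/3}$. So (14) is at least $-CL^{4/3}/n^2\ge-C\delta$. This gives (13).

**Step 3: Cancellation.** We verify (4) with $\lambda=D_n+L/n^2$. Fix $j\in S$ and $M\in\mathcal M_j$, and put
$$\theta=\langle\Pi,M\rangle/s_Y,\qquad\theta'=\max_{k>m}t_k/s_k .$$
Both numbers lie in $[0,1]$. Also $\theta\le C\sum_{k\in S\setminus\{j\}}t_k$ and $\theta'\le C\sum_{k>m}t_k$. By (11),
$$\theta t_j(1+L/n)\le C\delta,\qquad\theta't_Y(1+L/n)\le C\delta.\tag{15}$$
Combining (12), (10), and (15) gives
$$\langle K_j,M\rangle\le\theta t_js_Y+Cs_YL/n^2\le\theta t_jt_Y+C\delta,$$
$$\lambda s_j\le\theta't_Ys_j+Cs_jL/n^2\le\theta't_jt_Y+C\delta .$$
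Since $\theta+\theta'\le1+\theta\theta'$, another use of (15) yields
$$\langle K_j,M\rangle+\lambda s_j\le t_jt_Y+(\theta t_j)(\theta't_Y)+C\delta\le t_jt_Y+C\delta.$$
The term $t_jt_Y$ may be large, but it has the same coefficient in (13). Hence (4) holds once $\delta$ is a small enough constant, and Proposition 1(iii) finishes the proof. ∎

### E. Proof of Proposition 3(ii)

**Step 1: Diagonal entries.** For any nonconstant sample $U_1,\dots,U_n$, the $r$th largest diagonal entry of $\hat K_U$ is at most $36/r$.

To see this, translate the sample so that 0 is a median. Suppose that $r$ observations have absolute value at least $a>0$. After a reflection, which leaves $K_U$ unchanged, at least $r/2$ of them are positive. On $[0,a)^2$ we then have $\Gamma_n(U,U)\ge r/(4n)$, so $s_U\ge ar/(4n)$.

Thus the $r$th largest $|U_l|$ is at most $4ns_U/r$, and $\|\bar\phi_U\|\le n^{-1}\sum_l|U_l|^{1/2}\le4\sqrt{s_U}$. The corresponding diagonal entry of $K_U$ is at most
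$$n^{-1}\big(2\sqrt{ns_U/r}+4\sqrt{s_U}\big)^2\le36s_U/r.$$

**Step 2: Independent scores.** Let $V$ have a fixed law with $\mathrm E|V|^q<\infty$. We show that the maximum of $\langle\hat K_U,K_V\rangle$ over $O(n^{3-2/q})$ variables $U$, each independent of $V$, is $o_P(n^{1-1/q})$.

Let $w_l=\|\psi(V_l)\|^2$, with $\psi$ as in Supplementary material D. The event $E=\{\max_lw_l\le n^{1/q}\}$ has probability tending to one.

Condition on one column $U$. Let $a_l=(\hat K_U)_{ll}$ and $\eta_l=\hat K_U^{1/2}e_l\otimes\psi(V_l)$. The $\eta_l$ are independent and centered, with $\|\eta_l\|^2=a_lw_l$. Since $\hat K_U\mathbf 1=0$,
$$n\langle\hat K_U,K_V\rangle=\Big\|\sum_l\eta_l\Big\|^2 .$$
Fix $\epsilon>0$ and put $x=\epsilon n^{2-1/q}$. By Step 1 and dominated convergence,
$$\mathrm P\big(E,\ \max_l\|\eta_l\|^2>x\big)\le\frac{36}x\,\mathrm E[w_1;w_1\le n^{1/q}]=o(n^{2/q-3}).$$

By (7) and Step 1, the partial sums started at any given index exceed $\sqrt x$ in norm with probability at most
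$$\rho=Cx^{-q}\sum_la_l^q=O(n^{2-3q}).$$
Suppose that all steps have norm at most $\sqrt x$ and the total has norm above $3\sqrt x$. After its first passage over $\sqrt x$, the walk must again move by more than $\sqrt x$. This has probability at most $\rho^2$, which is $o(n^{2/q-3})$ because $2(3q-2)>(3q-2)/q$.

Both estimates are uniform in the column $U$, so a union bound on $E$ proves the assertion.

**Step 3: Conclusion.** By Step 2, $D_n$ and all $\langle\hat K_k,K_j\rangle$ with distinct $j,k\in S$ are $o_P(n^{1-1/q})$. The strong law gives $s_Y,s_j=O_P(n^{1/q-1})$. With $\lambda=D_n+1/n$, the right side of (4) is therefore $o_P(1)$, uniformly over $\mathcal M_j$. By Lemma 2, the left side exceeds a positive constant with probability tending to one. Apply Proposition 1(iii). ∎

### F. Proof of Proposition 4

**Statement (i).** By Proposition 1(i), $B_n$ occurs whenever the sample inputs satisfy
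$$|d_1-d_2|>\sum_{k\in S}|F_{1k}-F_{2k}|\,d_k.\tag{16}$$
Let $v_j=G(X_j,Y)/j>0$. Form a pair $(\mathbf F^T,\mathbf d^T)$ by applying the scaling of Section 3.2 to the quantities
$$G(X_j,X_k)+T^2v_jv_k\quad\text{and}\quad G(X_j,Y),\qquad j,k\in S.\tag{17}$$
As $T\to\infty$, we have $F^T_{jk}\to1$ and $Td_j^T\to j$. Fix $T$ so large that this pair satisfies (16).

Take an increasing sequence $n_k$ with $\sum_k\varepsilon_{n_k}$ small. Let $R$ be independent of all the variables, equal to $Tn_k$ with probability $2\varepsilon_{n_k}n_k^{-q}$, and zero otherwise. Replace $X_j$ by $X_j+Rv_j$ for $j\in S$.

The moment $\mathrm ER^q=2T^q\sum_k\varepsilon_{n_k}$ can be made arbitrarily small. By (1) and the Cauchy–Schwarz inequality, $\Gamma$ is continuous under $L^1$ perturbations. We may therefore assume that the new law satisfies the cone condition, and that its pair $(\mathbf F^T,\mathbf d^T)$ satisfies (16).

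At $n=n_k$, exactly one row has $R=Tn$ with probability $(2+o(1))\varepsilon_nn^{1-q}$. Condition on this event and on the row $i$ concerned. The other rows are conditioned on an event of probability tending to one. Hence, in probability,
$$\Gamma^\circ\to\Gamma,\qquad t_j\to Tv_j,\qquad t_Y\to0.$$
The functions $h_U\otimes h_V$ are bounded in $L^2$ in probability and tend to zero uniformly. Approximating $\Gamma$ in $L^2$ by an integrable function shows that the inner product in (8) tends to zero. So the values of $G_n$ converge to (17), computed under the new law. Thus (16) holds with conditional probability tending to one, which proves (i).

**A common construction for (ii)–(iv).** Let $Z$ be symmetric with $|Z|\ge1$, and set $X_1=\max(Z,0)$ and $Y=\max(-Z,0)$. These variables are dependent. For $p\ge3$, let $W$ be uniform on $\{2,\dots,p\}$ and independent of $Z$, and set $X_k=1\{W=k\}$ for $k\ge2$.

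Here $m=1$. If $D_n>d_{n,1}$, moving all the weight from feature 1 to the best irrelevant feature improves the objective. Hence $B_n$ occurs.

In every row, one of $X_1$ and $Y$ vanishes. So $\Gamma_n(X_1,Y)=-\bar\phi_1\otimes\bar\phi_Y$, and
$$d_{n,1}\le Q^4/s_1,\qquad Q=n^{-1}\sum_l|Z_l|^{1/2}.$$
Let $\Delta_1$ and $\Delta_Y$ be the gaps between the two largest observations of $X_1$ and of $Y$. Let $i$ be the first row with the largest $Y$. By (2), $K_Y\succeq(\Delta_Y/n)He_ie_i^\top H$. The same argument for $X_1$ gives $s_1\ge\Delta_1/(2n)$.

Let $N$ count the rows with $W=W_i$. Then $N-1$ is binomial with parameters $n-1$ and $1/(p-1)$, independently of the $Z_l$. When $N<n$, the feature $k=W_i$ has $(\hat K_k)_{ii}=1/N-1/n$. With probability tending to one, $N\le2n/3$, and then
$$\frac{D_n}{d_{n,1}}\ge\frac{s_1\Delta_Y}{3nNQ^4}\ge\frac{\Delta_1\Delta_Y}{6n^2NQ^4}.\tag{18}$$

**Statement (iv).** Take $p=3$ and $\mathrm P(|Z|>z)=z^{-\alpha}$ for $z\ge1$, where $\max(q,1/2)<\alpha<2/3$. Then $Q=O_P(1)$. By the Poisson limit for extreme order statistics, $n^{-1/\alpha}\Delta_1$ and $n^{-1/\alpha}\Delta_Y$ converge in law to strictly positive variables. Since $2/\alpha>3$, the last ratio in (18) tends to infinity in probability.

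**Statements (ii) and (iii).** Give each of $\pm z_k$ probability $\pi_k$, and divide the remaining mass equally between $\pm1$. There are three cases.

| Case | $z_k$ | $\pi_k$ |
|---|---|---|
| (a): Statement (ii), $q\ge1$ | $n_k^2$ | $2\varepsilon_{n_k}n_k^{-2q}$ |
| (b): Statement (ii), $q<1$ | $kn_k^{3/2}$ | $2\varepsilon_{n_k}^{1/2}n_k^{-3q/2}$ |
| (c): Statement (iii) | $(n_k/k^2)^{1/q}$ | $1/n_k$ |

Put $z_0=1$, and choose $n_k$ increasing so fast that
$$2z_{k-1}\le z_k\le n_k^2,\qquad\sum_k\pi_k<\tfrac14,\qquad\sum_k\pi_kz_k^q<\infty,\qquad n_k\sum_{l>k}\pi_l\to0.$$
In particular, $\mathrm E|Z|^q<\infty$.

At $n=n_k$, define an event $E_k$ as follows. Exactly one row has $Z=-z_k$. In cases (b) and (c), exactly one row also has $Z=z_k$. All remaining rows have $|Z|<z_k$. In the three cases, $\mathrm P(E_k)$ is asymptotic to $2\varepsilon_nr_n$, $4\varepsilon_nr_n$, and $e^{-2}$, respectively.

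Given $E_k$ and the exceptional rows, the remaining rows are conditioned on an event whose probability is bounded away from zero. The weak law of large numbers therefore still applies to them. Since $z_k\le n^2$, we have $Q\le\mathrm E|Z|^{1/2}+3$ with conditional probability tending to one. Also $\Delta_Y\ge z_k/2$, and in cases (b) and (c), $\Delta_1\ge z_k/2$.

It remains to show that (18) exceeds 1 with conditional probability tending to one. Below, $c_1>0$ does not depend on $p$ or $k$.

(a) Let $\hat\pi$ be the fraction of positive $Z_l$. On $[0,1)^2$ we have $\Gamma_n(X_1,X_1)=\hat\pi(1-\hat\pi)$, so $s_1\ge1/4-o_P(1)$. The first bound in (18) is at least $c_1n/N$, and $n/N\to p-1$. A large fixed $p$ suffices.

(b) Take $p=3$. The second bound in (18) is at least $c_1k^2$, which tends to infinity.

(c) Here $N=O_P(n/\min(n,p))$, and the second bound in (18) is at least $c_1k^{-4/q}n^{2/q-2}/N$. By assumption, $n^{2/q-3}\min(n,p)\to\infty$. Choose $n_k$ also so large that this quantity exceeds $k^{1+4/q}$ at $n=n_k$. The bound then tends to infinity in probability. ∎

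## References

Baum, L. E., and Katz, M. (1965), "Convergence Rates in the Law of Large Numbers," *Transactions of the American Mathematical Society*, 120, 108–123.

de Acosta, A. (1981), "Inequalities for B-Valued Random Vectors with Applications to the Strong Law of Large Numbers," *The Annals of Probability*, 9, 157–161.

Hoffmann-Jørgensen, J. (1974), "Sums of Independent Banach Space Valued Random Variables," *Studia Mathematica*, 52, 159–186.

Hsu, D., Kakade, S. M., and Zhang, T. (2012), "A Tail Inequality for Quadratic Forms of Subgaussian Random Vectors," *Electronic Communications in Probability*, 17, no. 52.

Janson, S. (2019), "On Distance Covariance in Metric and Hilbert Spaces," arXiv:1910.13358.

Leyder, S., Raymaekers, J., and Rousseeuw, P. J. (2024), "Robust Distance Covariance," arXiv:2403.03722.

Li, R., Zhong, W., and Zhu, L. (2012), "Feature Screening via Distance Correlation Learning," *Journal of the American Statistical Association*, 107, 1129–1139.

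Lyons, R. (2013), "Distance Covariance in Metric Spaces," *The Annals of Probability*, 41, 3284–3305.

Ma, T., Ke, H., and Ren, Z. (2022), "Robust Distance Correlation for Variable Screening," arXiv:2212.13292.

Naylor, P., Poignard, B., Climente-González, H., and Yamada, M. (2025), "Sparse Minimum Redundancy Maximum Relevance for Feature Selection," arXiv:2508.18901.

Poignard, B., and Yamada, M. (2020), "Sparse Hilbert–Schmidt Independence Criterion Regression," in *Proceedings of AISTATS*.

Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013), "Equivalence of Distance-Based and RKHS-Based Statistics in Hypothesis Testing," *The Annals of Statistics*, 41, 2263–2291.

Székely, G. J., Rizzo, M. L., and Bakirov, N. K. (2007), "Measuring and Testing Dependence by Correlation of Distances," *The Annals of Statistics*, 35, 2769–2794.

Wainwright, M. J. (2009), "Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.

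Wang, A., Du, J., Zhang, X., and Shi, J. (2022), "Ranking Features to Promote Diversity: An Approach Based on Sparse Distance Correlation," *Technometrics*, 64, 384–395.

Yamada, M., Jitkrittum, W., Sigal, L., Xing, E. P., and Sugiyama, M. (2014), "High-Dimensional Feature Selection by Feature-Wise Kernelized Lasso," *Neural Computation*, 26, 185–207.

Yousuf, K., and Feng, Y. (2018), "Partial Distance Correlation Screening for High Dimensional Time Series," arXiv:1802.09116.
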